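# Rademacher type and the regularization of non-Lipschitz pseudomonotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this article, we study how far a uniformly continuous pseudomonotone operator can be smoothed without losing pseudomonotonicity. The operator is defined on a bounded, closed, convex subset with nonempty interior of a Banach space $X$. If $X$ has an equivalent $s$-uniformly smooth norm, we show that the operator is a uniform limit of $(1-1/s)$-Hölder pseudomonotone operators. If $X$ is infinite-dimensional and superreflexive, and $p$ is the supremum of its Rademacher types, no exponent above $1-1/p$ is possible. Among the operators with an interior zero, this failure occurs on an open dense set. The two results determine the critical exponent of every infinite-dimensional UMD space. In $L^r$ and $W^{k,r}$, $1<r<\infty$, it equals $\min\{1/2,1-1/r\}$. In Hilbert spaces we also prove a converse: every pseudomonotone operator with modulus of continuity $o(\sqrt t)$ is a uniform limit of Lipschitz pseudomonotone operators. An explicit example shows that this converse fails in $L^r$ for $2<r<\infty$.

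**Keywords:** variational inequality problem, pseudomonotone operators, non-Lipschitz operators, uniform approximation, Rademacher type

**MSC 2020:** 47H05, 47J20, 46B07, 46B80, 90C33

## 1 Introduction

Let $C$ be a nonempty, closed, and convex subset of a real Banach space $X$, and let $f:C\to X^*$. The variational inequality problem (VIP) is to

$$\text{find } \hat x\in C \text{ such that } \langle f\hat x,x-\hat x\rangle\ge 0\quad\forall x\in C. \tag{1}$$

Its solution set is written $VI(C,f)$. The theory began with monotone operators [1]. Much of it extends to the pseudomonotone operators of Karamardian [2].

The standard iterative methods use a Lipschitz constant $L$ of $f$. A typical example in Hilbert space is Tseng's method [3]:

$$y_n=P_C(x_n-\lambda fx_n),\qquad x_{n+1}=y_n-\lambda(fy_n-fx_n),\qquad 0<\lambda<1/L.$$

Lipschitz continuity is also assumed in the methods of Censor et al. [4], Tian and Jiang [5], and Ogwo et al. [6] for split problems.

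Owolabi, Alakoya, and Mewomo [7] considered the split problem with a pseudomonotone operator that is only uniformly continuous. They start from the fact that, for each $\varepsilon>0$, such an operator satisfies

$$\|fx-fy\|\le L_\varepsilon\|x-y\|+\varepsilon. \tag{2}$$

In [7, Lemma 4.1], the term $\varepsilon$ is absorbed into the Lipschitz term. That step is not justified, because $L_\varepsilon$ depends on $\varepsilon$ and $\|x-y\|$ may be arbitrarily small. It does, however, lead to a basic question.

> *Is a uniformly continuous pseudomonotone operator a small perturbation of a Lipschitz pseudomonotone operator? If not, how much regularity can a small perturbation gain?*

For monotone operators in Hilbert spaces the answer is classical. Here $\omega_f$ denotes the modulus of continuity of $f$.

**Theorem 1.1.** (See [8].) *Let $H$ be a Hilbert space and let $f:H\to H$ be monotone and uniformly continuous. For $\lambda>0$, the Yosida approximation $f_\lambda=f\circ(I+\lambda f)^{-1}$ is monotone and Lipschitz, and $\|f_\lambda x-fx\|\le\omega_f(\lambda\|fx\|)$.*

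Approximation without any monotonicity requirement has also been studied extensively. Lipschitz approximation is possible between Hilbert spaces, and Hölder approximation is possible between balls of $L^r$ spaces, $1<r<\infty$ [9, Chapter 2]. Kalton [10] gave negative results for general spaces.

These methods do not preserve pseudomonotonicity. The pseudomonotone operators do not form a convex set, and even $f+\varepsilon I$ may fail to be pseudomonotone [11]. Recent surjectivity theorems beyond the monotone case give resolvents that need not be single-valued or Lipschitz [12]. A related loss of regularity occurs in the extension of quasiconvex functions [13].

Our results are the following. In each of them, $C$ is bounded and has nonempty interior.

1. If $X$ has an equivalent $s$-uniformly smooth norm, the $(1-1/s)$-Hölder pseudomonotone operators are uniformly dense among the uniformly continuous ones (Theorem 4.2).
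2. If $X$ is a Hilbert space, every pseudomonotone operator with $\omega_f(t)=o(\sqrt t)$ is a uniform limit of Lipschitz pseudomonotone operators (Theorem 4.6). This covers every Hölder exponent above $1/2$, with no assumption on the zeros of $f$.
3. Let $X$ be infinite-dimensional and superreflexive, and let $p$ be the supremum of its types. Among the uniformly continuous pseudomonotone operators with an interior zero, those in an open dense set cannot be approximated with any exponent above $1-1/p$. This holds even if the approximants are only required to be quasimonotone (Theorem 4.10).
4. The first and third results give the same critical exponent in every infinite-dimensional UMD space (Corollary 4.11). The second result is false in $L^r$ for $2<r<\infty$ (Example 5.2).

Several ingredients come from earlier work. Solving the problem on small balls is the idea behind the ball-proximal operator, which Gruntkowska et al. [14] studied for minimization. The averaging in the second result is inspired by Hildenbrand's averaging of demand over income [15]. Its estimate follows the kinetic formulation of conservation laws [16] and the commutator argument of Constantin, E, and Titi [17]. The symmetrization in the third result uses spreading models [18] and the dilation device in Lemberg's proof of Krivine's theorem [19]; see also [20].

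Section 2 collects definitions and known results. Section 3 describes the two regularizations. Section 4 analyzes them and proves the obstruction. Section 5 gives examples, and Section 6 concludes.

## 2 Preliminaries

A *convex body* is a bounded, closed, convex set with nonempty interior. From now on, $C$ is a convex body in $X$. We write $B(x,r)$ for the closed ball and put $\operatorname{dist}(x,\emptyset)=\infty$. Also,

$$\omega_f(t)=\sup\{\|fx-fy\|:\|x-y\|\le t\}.$$

**Definition 2.1.** An operator $f$ from a subset of $X$ to $X^*$ is called

(i) *pseudomonotone* if $\langle fx,y-x\rangle\ge0$ implies $\langle fy,y-x\rangle\ge0$;

(ii) *quasimonotone* if $\min\{\langle fx,y-x\rangle,\langle fy,x-y\rangle\}\le0$ for all $x,y$.

Pseudomonotone operators are quasimonotone. They remain pseudomonotone after multiplication by a positive function.

We use the following classes of operators on $C$, with the supremum norm:

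- $\mathcal P(C)$ consists of the uniformly continuous pseudomonotone operators;
- $\mathcal P_\alpha(C)$ consists of its $\alpha$-Hölder members, where $0<\alpha\le1$;
- $\mathcal P^0(C)$ consists of its members that have a zero in the interior of $C$.

None of these classes changes under an equivalent renorming.

**Definition 2.2.** Let $1<s\le2$. We call the norm of $X$ *$s$-smooth* if there is $c_X>0$ such that

$$2-\|d+d'\|\ge c_X\|d-d'\|^{s/(s-1)}\quad\text{for all unit vectors } d,d'\in X^*. \tag{3}$$

This is the dual form of $s$-uniform smoothness. The space has *type $p$* if $\mathbb E\|\sum_i\pm x_i\|^p\le M\sum_i\|x_i\|^p$ for some $M$ and all finite families, the signs being independent and uniform. We write $p(X)$ for the supremum of the types of $X$.

A space with an $s$-smooth norm is reflexive. Each $v\ne0$ in such a space has a unique unit functional $j(v)$ with $\langle j(v),v\rangle=\|v\|$. If $y$ is a point of a closed convex set $N$ nearest to $x\notin N$, then

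$$\langle j(x-y),z-y\rangle\le0\quad\forall z\in N. \tag{4}$$

**Lemma 2.3.** [21] *Let $K$ be a nonempty, bounded, closed, convex subset of a reflexive space, and let $f:K\to X^*$ be continuous and pseudomonotone. Then $VI(K,f)$ is nonempty, closed, and convex. It equals $\{z\in K:\langle fx,x-z\rangle\ge0\ \forall x\in K\}$.*

Recall that $X$ is a UMD space if martingale difference sequences are unconditional in $L^2(X)$.

**Lemma 2.4.** *The following statements hold.*

(i) [22,23] *A Banach space is superreflexive if and only if it has an equivalent $s$-smooth norm for some $s\in(1,2]$. In that case it has type $s$.*

(ii) [23] *Every UMD space is superreflexive. A UMD space of type $s\in(1,2]$ has an equivalent $s$-smooth norm.*

(iii) [24] *If $X$ is infinite-dimensional and $p=p(X)$, then for all $n$ and $\delta>0$ there is a linear map $T:\ell_p^n\to X$ with $\|a\|\le\|Ta\|\le(1+\delta)\|a\|$.*

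**Lemma 2.5.** *Let $f\in\mathcal P(C)$.*

(i) *Let $x_0\in\operatorname{int}C$ and $0<t<1$. The operator $f^tx=f(x_0+t(x-x_0))$ is pseudomonotone on a convex body containing $C+B(0,R)$ for some $R>0$. Moreover, $\omega_{f^t}\le\omega_f$, and $f^t\to f$ uniformly on $C$ as $t\to1$.*

(ii) *For $\varepsilon>0$ there is a Lipschitz function $\psi$ on $C$ with $\max\{\varepsilon,\|fx\|\}\le\psi(x)\le\|fx\|+\varepsilon$.*

**Proof.** For (i), take $x_0=0$ and note that $t^{-1}C=C+(t^{-1}-1)C$. The other assertions of (i) are immediate. For (ii), use (2) and put $\psi(x)=\varepsilon+\inf_{y\in C}(\|fy\|+L_\varepsilon\|x-y\|)$. $\square$

## 3 Proposed regularizations

We work under the following conditions.

**(C1)** The norm of $X$ is $s$-smooth.

**(C2)** The operator $f$ is uniformly continuous and pseudomonotone on a convex body $K\supset C+B(0,R)$, where $R>0$.

The second construction also requires:

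**(C3)** $X$ is a Hilbert space and $\omega_f(t)=o(\sqrt t)$ as $t\to0$.

Fix $\varepsilon\in(0,1]$ and a function $\psi$ as in Lemma 2.5(ii). Choose $r_0\in(0,1]$ with $4r_0\le R$ and $\omega_f(3r_0)\le\varepsilon$. Put

$$C'=C+B(0,r_0),\qquad S=\{x\in K:fx=0\}.$$

A pair $(x,r)\in C'\times(0,2r_0]$ is called *regular* if $r<\operatorname{dist}(x,S)$.

---

**Construction 3.1**

**Step 1:** For each regular pair, choose $J_rx\in VI(B(x,r),f)$ and set

$$d_r(x)=\frac{f(J_rx)}{\|f(J_rx)\|}.$$

**Step 2:** For $x\in C$, set

$$\phi(x)=\psi(x)\min\Big\{1,\frac{(\operatorname{dist}(x,S)-r_0)_+}{r_0}\Big\}.$$

**Step 3:** Put $gx=\phi(x)d_{r_0}(x)$ if $\phi(x)>0$, and $gx=0$ otherwise.

---

**Construction 3.2**

**Step 0:** Choose $\eta\in(0,1]$ such that $\eta\|x\|\le\varepsilon$ and $\eta\|x\|^2\le r_0$ on $C'$. Set $c=\sqrt{\eta/18}$ and

$$r(x)=r_0-\tfrac\eta2\|x\|^2,\qquad D=\{x\in C':(x,r(x))\text{ is regular}\},\qquad Z=C'\setminus D.$$

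**Step 1:** Choose a width $h:C'\to[0,r_0/8]$ as in Lemma 4.3, and set $\lambda=h/80$.

**Step 2:** For $x\in D$, average over the radius:

$$u(x)=\eta x+\frac1{h(x)}\int_0^{h(x)}d_{r(x)+t}(x)\,dt.$$

**Step 3:** For $z\in C\cap D$, solve

$$\hat z+\lambda(z)u(\hat z)=z,\qquad \hat z\in B(z,3\lambda(z)),$$

and set $w(z)=z-\hat z$. Set $w=0$ on $C\cap Z$.

**Step 4:** Choose $\lambda_0>0$ with $\lambda\ge\lambda_0$ on $\{z\in C:\|fz\|\ge2\varepsilon\}$, and put

$$g=\frac{\psi\,w}{\max\{\lambda,\lambda_0\}}.$$

---

**Remark 3.3.** Let $(x,r)$ be regular. The point $J_rx$ exists by Lemma 2.3. It minimizes the functional $d_r(x)$ over $B(x,r)$, so

$$\|x-J_rx\|=r,\qquad d_r(x)=j(x-J_rx). \tag{5}$$

If $z_0\in S$, pseudomonotonicity gives $\langle d_r(x),J_rx-z_0\rangle\ge0$. Hence

$$\langle d_r(x),x-z\rangle\ge r-\operatorname{dist}(z,S)\quad\forall z\in X. \tag{6}$$

Finally, the choice of $r_0$ gives

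$$\big\|fz-\|fz\|\,d_r(x)\big\|\le2\varepsilon\quad\text{whenever }\|z-x\|\le r_0. \tag{7}$$

## 4 Convergence analysis

### 4.1 Hölder approximation

The first lemma is stated in a general form because it is used again in Theorem 4.10.

**Lemma 4.1.** *Assume (C1) and let $r>0$. Let $\phi:C\to[0,\infty)$ be Lipschitz, and put $U=\{\phi>0\}$. Suppose that each $x\in U$ is assigned a point $y(x)$ with $\|x-y(x)\|=r$, and put $d(x)=j(x-y(x))$. Assume that*

$$\min\{\langle d(x),y(x')-y(x)\rangle,\ \langle d(x'),y(x)-y(x')\rangle\}\le0\quad\forall x,x'\in U, \tag{8}$$

$$\langle d(x),x-z\rangle\ge0\quad\forall x\in U,\ z\in C\setminus U. \tag{9}$$

*Then $\phi d$, extended by zero, belongs to $\mathcal P_{1-1/s}(C)$.*

**Proof.** Let $x,x'\in U$, and write $y,d,y',d'$ for the associated objects. Suppose that $\langle d,y'-y\rangle\le0$, and put $e'=(x'-y')/r$. Since $\langle d',e'\rangle=1$,

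$$\langle d,x-x'\rangle\ge r(1-\langle d,e'\rangle)\ge r(2-\|d+d'\|).$$

Thus (3) and (8) give, in all cases,

$$c_Xr\|d-d'\|^{s/(s-1)}\le\max\{\langle d,x-x'\rangle,\langle d',x'-x\rangle\}\le\|x-x'\|. \tag{10}$$

So $d$ is $(1-1/s)$-Hölder on $U$. Since $\phi$ is bounded and Lipschitz, $\phi d$ is $(1-1/s)$-Hölder on $C$.

If $\langle d,x'-x\rangle\ge0$ and $\langle d',x'-x\rangle<0$, then (10) forces $d=d'$, a contradiction. This proves the pseudomonotonicity condition for pairs in $U$. For the other pairs it follows from (9). $\square$

**Theorem 4.2.** *If $X$ has an equivalent $s$-smooth norm, then $\mathcal P_{1-1/s}(C)$ is dense in $\mathcal P(C)$.*

**Proof.** By renorming and Lemma 2.5(i), we may assume (C1) and (C2). Let $g$ be given by Construction 3.1. Apply Lemma 4.1 with $y(x)=J_{r_0}x$. Condition (8) follows from (5) and the quasimonotonicity of $f$, and (9) follows from (6). Hence $g\in\mathcal P_{1-1/s}(C)$.

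If $\operatorname{dist}(x,S)\ge2r_0$, then $\|gx-fx\|\le3\varepsilon$ by (7). Otherwise $\|fx\|\le\varepsilon$ and $\|gx\|\le2\varepsilon$, so the same bound holds. $\square$

### 4.2 Lipschitz approximation in Hilbert spaces

In the next three lemmas we assume (C2) and (C3). Formula (5) now reads $J_rx=x-rd_r(x)$.

**Lemma 4.3.** *The map $(x,r)\mapsto d_r(x)$ is continuous on the regular pairs. There is a function $h:C'\to[0,r_0/8]$ with the following properties.*

(i) *$\sqrt h$ is $c$-Lipschitz and vanishes exactly on $Z$.*

(ii) *$h$ has a positive lower bound on $\{z\in C:\|fz\|\ge2\varepsilon\}$.*

(iii) *If $x\in D$ and $|t|,|t'|\le2h(x)$, then $(x,r(x)+t)$ is regular and*

$$\|d_{r(x)+t}(x)-d_{r(x)+t'}(x)\|\le c\sqrt{h(x)}.$$

**Proof.** Put $m(x,r)=\|f(J_rx)\|$ for regular pairs, and $m(x,r)=0$ for the other pairs in $C'\times(0,2r_0]$.

We first show that $m$ is uniformly continuous. Let $(x,r)$ be regular, let $y=J_rx$, and let $\delta=\|x-x'\|+|r-r'|>0$. If $(x',r')$ is regular, put $y'=J_{r'}x'$. Otherwise, choose $y'\in S$ with $\|x'-y'\|\le r'+\delta$. In the second case $\langle fy,y'-y\rangle\le0$. In the first case we may assume this inequality, by exchanging the two pairs. Since $x-y$ is a positive multiple of $fy$,

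$$\|y-y'\|^2\le\|x-y'\|^2-r^2\le(r+2\delta)^2-r^2.$$

Therefore $m$ is uniformly continuous, and $J_rx$ and $d_r(x)$ are continuous on the regular pairs.

Next we estimate the dependence on the radius. Let $(x,r)$ and $(x,r')$ be regular, with directions $d,d'$ and points $y=x-rd$, $y'=x-r'd'$. By symmetry, assume that

$$\tau:=\langle d,y'-y\rangle=r-r'\langle d,d'\rangle\le0.$$

Then $\langle d,d'\rangle>0$ and $|\tau|\le|r-r'|$. Put $e=d'-\langle d,d'\rangle d$ and

$$y''=y'-\tau d=y-r'e.$$

We have $\|y''-x\|^2=r^2+r'^2\|e\|^2\le r'^2$, so $y''\in K$. Since $\langle fy,y''-y\rangle=0$, pseudomonotonicity gives $\langle fy'',e\rangle\le0$. Consequently,

$$\|fy'\|\,\|e\|^2=\langle fy',e\rangle\le\omega_f(|r-r'|)\|e\|.$$

As $\|d-d'\|\le\sqrt2\|e\|$, we obtain

$$\|d_r(x)-d_{r'}(x)\|\le\frac{\sqrt2\,\omega_f(|r-r'|)}{\min\{m(x,r),m(x,r')\}}. \tag{11}$$

By (C3), there is a positive nondecreasing function $\mu$ on $(0,\infty)$ such that $0<b\le\mu(a)^2$ implies

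$$b\le r_0/8,\qquad\omega_m(2b)\le a/2,\qquad2\sqrt2\,\omega_f(4b)\le ca\sqrt b.$$

Put $\mu(0)=0$ and $m_0(x)=m(x,r(x))$, and define

$$\sqrt{h(x)}=\inf_{x'\in C'}\big(\mu(m_0(x'))+c\|x-x'\|\big).$$

This function is $c$-Lipschitz and at most $\mu(m_0(x))$. Since $m_0$ is uniformly continuous, $h$ has a positive lower bound on each set $\{m_0\ge a\}$ with $a>0$. This proves (i). It also proves (ii), because $\|fz\|\ge2\varepsilon$ implies $m_0(z)\ge\varepsilon$. Finally, (iii) follows from (11) and the choice of $\mu$. $\square$

In particular, $u$ is well defined and continuous on $D$, and $\|u\|\le2$.

**Lemma 4.4.** *Let $x\in D$. For all $x'\in C'$ sufficiently close to $x$, with $v=x'-x$,*

$$\langle u(x')-u(x),v\rangle\ge\frac\eta2\|v\|^2-\frac{\langle u(x),v\rangle^2}{h(x)}. \tag{12}$$

*Moreover, $\langle u(x),x-z\rangle\ge0$ for all $z\in Z$.*

**Proof.** For regular pairs $(x,r)$ and $(x',r')$, we claim that

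$$\langle d_r(x),v\rangle\ge r'-r\quad\Longrightarrow\quad\langle d_{r'}(x'),v\rangle\ge r'-r. \tag{13}$$

Write $d,d'$ for the two directions, and let $y=x-rd$, $y'=x'-r'd'$. The hypothesis gives

$$\langle d,y'-y\rangle=\langle d,v\rangle+r-r'\langle d,d'\rangle\ge0.$$

By pseudomonotonicity, $\langle d',y'-y\rangle\ge0$. Hence $\langle d',v\rangle\ge r'-r\langle d,d'\rangle\ge r'-r$, which proves (13).

Write $h=h(x)$, and define

$$a(t)=\langle d_{r(x)+t}(x),v\rangle+r(x)-r(x'),\qquad -h\le t\le2h,$$

$$b(t)=\langle d_{r(x')+t}(x'),v\rangle+r(x)-r(x'),\qquad 0\le t\le2h(x').$$

Take $x'$ so close to $x$ that $|a|\le h\le2h(x')$. The range $[a_-,a_+]$ of $a$ has length at most $\Omega:=c\sqrt h\|v\|$, by Lemma 4.3(iii).

Let $t\in[0,h]$ and $\xi\in[a_-,a_+]$. By (13), $a(t-\xi)\ge\xi$ implies $b(t)\ge\xi$. Hence $b\ge a_-$ on $[0,h]$, and

$$|\{t\in[0,h]:b(t)\ge\xi\}|\ge|\{t\in[0,h]:a(t)\ge\xi\}|-|\xi|.$$

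Let $\bar a$ and $\bar b$ be the means over $[0,h]$. Integrating over $\xi\in[a_-,a_+]$ gives

$$\bar b\ge\bar a-\frac{\Omega(|\bar a|+\Omega)}h. \tag{14}$$

By the definition of $r(\cdot)$,

$$\bar a=\langle u(x),v\rangle+\frac\eta2\|v\|^2,\qquad\frac1{h(x')}\int_0^{h(x')}b=\langle u(x'),v\rangle-\frac\eta2\|v\|^2.$$

By Lemma 4.3(i) and (iii), the last mean differs from $\bar b$ by at most

$$c\sqrt{h(x')}\,\|v\|\,\frac{|h-h(x')|}{\max\{h,h(x')\}}\le2c^2\|v\|^2.$$

Substituting in (14), we get

$$\begin{aligned}\langle u(x')-u(x),v\rangle&\ge(\eta-3c^2)\|v\|^2-\frac{c\|v\|}{\sqrt h}\Big(|\langle u(x),v\rangle|+\frac\eta2\|v\|^2\Big)\\&\ge\Big(\eta-\frac{13}4c^2-\frac{c\eta\|v\|}{2\sqrt h}\Big)\|v\|^2-\frac{\langle u(x),v\rangle^2}h.\end{aligned}$$

Since $c^2=\eta/18$, this proves (12) for small $v$.

Finally, let $z\in Z$ and $0\le t\le h$. By (6),

$$\langle d_{r(x)+t}(x),x-z\rangle\ge r(x)-r(z)\ge-\eta\langle x,x-z\rangle.$$

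Averaging over $t$ gives the last assertion. $\square$

**Lemma 4.5.** *The operator $w$ of Construction 3.2 is well defined, $3$-Lipschitz, and pseudomonotone on $C$.*

**Proof.** Let $z\in C\cap D$, and write $\lambda=\lambda(z)$. By Lemma 4.3(i), the ball $B_z=B(z,3\lambda)$ lies in $D$, and $h\ge h(z)/2$ on it. Applying (12) along segments shows that $u+8I/h(z)$ is monotone on $B_z$. Thus $I+\lambda u$ is continuous and $\frac9{10}$-strongly monotone there.

By Lemma 2.3, the VIP for $x\mapsto x+\lambda u(x)-z$ on $B_z$ has a solution $\hat z$. Testing with $z$ gives $\|\hat z-z\|\le2\lambda$. So $\hat z$ is an interior point of $B_z$, and it is the unique solution of the equation in Step 3.

Let $z'\in C$ be close to $z$, and write

$$\lambda'=\lambda(z'),\qquad\zeta=z'-z,\qquad v=\hat z'-\hat z,\qquad k=w(z')-w(z)=\zeta-v.$$

For $z'$ close enough, we have $\hat z'\in B_z$, $\lambda/2\le\lambda'\le2\lambda$, and

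$$|\lambda'-\lambda|^2\le\Big(\frac{3c\sqrt{h(z)}}{80}\|\zeta\|\Big)^2=\frac{\eta\lambda}{160}\|\zeta\|^2. \tag{15}$$

Strong monotonicity gives $\frac9{10}\|v\|\le\|\zeta\|+2|\lambda'-\lambda|$. Hence $\|v\|\le2\|\zeta\|$ and $\|k\|\le3\|\zeta\|$.

If instead $z\in C\cap Z$, then $\|w(z')\|\le2\lambda(z')\le\|z'-z\|$ for all $z'\in C$. The pointwise Lipschitz constant of $w$ is therefore at most $3$ everywhere. Since $C$ is convex, $w$ is $3$-Lipschitz.

Return to $z\in C\cap D$, and put $\Theta=\langle u(\hat z),v\rangle$. We have

$$k=\lambda'(u(\hat z')-u(\hat z))+(\lambda'-\lambda)u(\hat z).$$

For $z'$ close to $z$, (12) and (15) give

$$\begin{aligned}\langle k,\zeta\rangle=\|k\|^2+\langle k,v\rangle&\ge\|k\|^2+\frac{\eta\lambda}4\|v\|^2-\frac{\Theta^2}{20}-|\lambda'-\lambda||\Theta|\\&\ge\|k\|^2+\frac{\eta\lambda}4\|v\|^2-\frac{\Theta^2}{16}-\frac{\eta\lambda}8\|\zeta\|^2.\end{aligned}$$

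Now $\Theta^2\le2\langle u(\hat z),\zeta\rangle^2+8\|k\|^2$ and $\|\zeta\|^2\le2\|k\|^2+2\|v\|^2$. It follows that

$$\langle w(z')-w(z),\zeta\rangle\ge-\langle u(\hat z),\zeta\rangle^2=-\lambda^{-2}\langle w(z),\zeta\rangle^2. \tag{16}$$

To prove pseudomonotonicity, let $z_0,z_1\in C$. Put $z_t=z_0+t(z_1-z_0)$ and $\chi(t)=\langle w(z_t),z_1-z_0\rangle$, and suppose that $\chi(0)\ge0$.

**Case 1:** The segment lies in $D$. Then $\lambda$ has a positive lower bound on it. By (16), the Lipschitz function $\chi$ satisfies $\chi'\ge-L|\chi|$ almost everywhere, for some $L$. Gronwall's inequality gives $\chi(1)\ge0$.

**Case 2:** Some $z_t$ lies in $Z$. If $z_1\in Z$, then $\chi(1)=0$. Otherwise $t<1$, and Lemma 4.4 gives

$$(1-t)\chi(1)=\|w(z_1)\|^2+\lambda(z_1)\langle u(\hat z_1),\hat z_1-z_t\rangle\ge0.\qquad\square$$

**Theorem 4.6.** *Let $C$ be a convex body in a Hilbert space, and let $f\in\mathcal P(C)$ satisfy $\omega_f(t)=o(\sqrt t)$. Then $f$ is a uniform limit of Lipschitz pseudomonotone operators on $C$.*

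**Proof.** By Lemma 2.5(i), we may assume (C2) and (C3). The operator $g$ of Construction 3.2 is the product of $w$ and a positive, bounded, Lipschitz function. Hence $g\in\mathcal P_1(C)$ by Lemma 4.5.

If $\|fz\|\ge2\varepsilon$, then $gz=\psi(z)u(\hat z)$, and (7) gives $\|gz-fz\|\le(4+\|f\|_\infty)\varepsilon$. Otherwise $\|gz\|\le2\psi(z)\le6\varepsilon$. In both cases, $\|gz-fz\|\le(8+\|f\|_\infty)\varepsilon$. $\square$

### 4.3 The obstruction

We will reduce an arbitrary approximant to a function of one variable. The next lemma shows that this function must have a jump.

**Lemma 4.7.** *For each $p\in(1,\infty)$ there is $\theta\in(0,1/6)$ with the following property. Let $\rho\in L^1(0,2)$ satisfy $\|\rho-\mathbf 1_{(0,1)}\|_1\le\theta^2/2$. For real $\Psi\in C_c^\infty(0,2)$, put*

$$M(\Psi)=\int\rho\Psi',\qquad Q(\Psi)=\int\rho\,(p\Psi\Psi''+\Psi'^2),$$

*and assume that*

$$M(\Psi)=0\quad\Longrightarrow\quad Q(\Psi)\le0. \tag{17}$$

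*Then there is $t_0\in(1/2,3/2)$ such that $\rho$ has a representative continuous off $t_0$, and $|\rho(a)-\rho(b)|>\theta$ for all $a<t_0<b$ sufficiently close to $t_0$.*

**Proof.** **Step 1: one exceptional point.** Two test functions with disjoint supports cannot both have $Q>0$, since a nontrivial combination of them would violate (17). Put

$$t_0=\sup\{t\in[0,2]:Q\le0\text{ on }C_c^\infty(0,t)\}.$$

Then $Q\le0$ on $C_c^\infty(0,t_0)$ and on $C_c^\infty(t_0,2)$.

**Step 2: regularity off $t_0$.** Let $I$ be an open interval whose closure lies in $(0,t_0)$ or in $(t_0,2)$. Choose a test function $\chi_I$ on that larger interval with $\chi_I=1$ on $I$.

Let $\zeta\in C_c^\infty(I)$ satisfy $\|\zeta'\|_2\le1/3$, so that $|\zeta|\le1/2$. We use the identity $p\Psi\Psi''+\Psi'^2=\frac p2(\Psi^2)''-(p-1)\Psi'^2$ with $\Psi=\chi_I\sqrt{1\pm\zeta}$. It gives

$$0\ge Q(\chi_I)\pm\frac p2\int\rho\zeta''-\frac{p-1}4\int\frac{\rho\zeta'^2}{1\pm\zeta}.$$

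Consequently,

$$\Big|\int\rho\zeta''\Big|\le2|Q(\chi_I)|+\int|\rho|\zeta'^2. \tag{18}$$

The derivatives $\zeta'$ of test functions form a subspace of codimension one in $C_c^\infty(I)$. Applying (18) with $\|\zeta'\|_\infty\le1/5$ therefore shows that $\rho'$ is a finite measure on $I$. Hence $\rho$ is bounded on $I$. Applying (18) again with $\|\zeta'\|_2\le1/3$ shows that $\rho'\in L^2(I)$. Thus $\rho$ is locally in $H^1$, and in particular continuous, off $t_0$.

**Step 3: the jump.** By Chebyshev's inequality, there are $a_0\in(1-\theta,1)$ and $b_0\in(1,1+\theta)$, both different from $t_0$, with

$$|\rho(a_0)-1|\le\theta,\qquad|\rho(b_0)|\le\theta.$$

We show that, for small $\theta$, there are no $a\le b$ in $[a_0,b_0]$ such that

$$t_0\notin W:=[a_0,a]\cup[b,b_0]\quad\text{and}\quad|\rho(a)-\rho(b)|\le\theta. \tag{19}$$

This suffices. Taking $a=b$ first shows that $t_0\in(a_0,b_0)$, and the asserted jump then follows.

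Suppose that (19) holds. All implicit constants below depend only on $p$. Fix $\chi\in C_c^\infty(0,2)$ equal to $1$ on $[1/2,3/2]$. For complex test functions, put $Q(\Psi)=Q(\operatorname{Re}\Psi)+Q(\operatorname{Im}\Psi)$, so that (17) still holds.

Let $Y$ be smooth and complex-valued, with $Y'$ supported in the interior of $W$. Integration by parts gives

$$M(\chi Y)=m_-Y(a_0)+m_+Y(b_0)+\int_W\rho Y',$$

$$Q(\chi Y)=k_-|Y(a_0)|^2+k_+|Y(b_0)|^2-\int_W\big((p-1)\rho|Y'|^2+p\rho'\operatorname{Re}(\bar YY')\big).$$

Here $m_-=1+O(\theta)$, $m_+=O(\theta)$, and $k_\pm=O(1)$, and these numbers do not depend on $Y$.

The right-hand sides are continuous in the $H^1$ norm of $Y$. We use them to define $M$ and $Q$ for every $Y\in H^1$ with $Y'=0$ off $W$. The implication (17) extends to such $Y$ by approximation. Indeed, since $m_-+m_+\ne0$, the constraint $M=0$ can be restored by subtracting small constants.

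Put $\nu=(2p-2)^{-1/2}$ and $\gamma=(e^{2\pi/\nu}-1)^{-1}$. Define

$$F(\xi)=(\xi+\gamma)^{-1+i\nu},\qquad0\le\xi\le1,$$

and extend $F$ continuously by constants to $\mathbb R$. Direct computation gives

$$\int_0^1F=0,\qquad(p-1)(\xi+\gamma)|F'|^2+p\operatorname{Re}(\bar FF')=-\tfrac12(\xi+\gamma)^{-3}\quad(0<\xi<1). \tag{20}$$

Let $\sigma\in H^1(0,2)$ be equal to $\rho$ on $[a_0,a]$, equal to $\rho+\rho(a)-\rho(b)$ on $[b,b_0]$, and locally constant off $W$. Then $|\sigma(a_0)-1|\le\theta$ and $|\sigma(b_0)|\le2\theta$. Also, $\sigma-\rho$ is a constant of size at most $\theta$ on each of the two intervals forming $W$. Hence

$$M(\chi F(\sigma))=F(1)-\int_0^1\xi F'(\xi)\,d\xi+O(\theta)=\int_0^1F+O(\theta)=O(\theta).$$

There is thus a complex constant $c_0=O(\theta)$ such that $Y=F(\sigma)-c_0$ satisfies $M(\chi Y)=0$.

Take $\theta\le\gamma$, so that $\rho\le\sigma+\gamma$ on $W$. Put $W'=\{t\in W:0<\sigma(t)<1\}$. Almost everywhere, $Y'=0$ off $W'$ and $\rho'=\sigma'$ on $W'$. By (17) and (20),

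$$0\ge Q(\chi Y)\ge\Big(\frac1{2(1+\gamma)^3}-O(\theta)\Big)\int_{W'}\sigma'^2-O(1).$$

On the other hand, $\int_{W'}|\sigma'|\ge1-3\theta\ge1/2$ and $|W'|\le2\theta$. Therefore $\int_{W'}\sigma'^2\ge1/(8\theta)$. This is a contradiction when $\theta$ is small enough. $\square$

Let $1<p<\infty$ and $q=p/(p-1)$. Let $\Sigma$ be the set of finitely supported nonnegative sequences $a$ with $\|a\|_p^p=2$. Let $P_l$ be the projection onto the first $l$ coordinates. Powers of sequences are taken coordinatewise.

**Lemma 4.8.** *There is $\kappa=\kappa(p)>0$ with the following property. Let $G:\Sigma\to\ell_q$ be bounded, uniformly continuous, and quasimonotone. Suppose that*

$$\|Ga-(P_la)^{p-1}\|_q\le\kappa\quad\text{whenever }a\in\Sigma\text{ and }\|P_la\|_p=1. \tag{21}$$

*Then $\liminf_{t\to0}\omega_G(t)/t^{1/q}>0$.*

**Proof.** Take $\theta$ from Lemma 4.7 and put $\kappa=\theta^2/4$. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$.

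**Step 1: invariance under spreading.** Let $\mathcal I$ be the set of intervals $[t,t')\subset[0,2)$ with rational endpoints $t<t'$, ordered lexicographically. Let $a,b$ be vectors in $\ell_p(\mathcal I)$ supported in $\{I_1<\dots<I_k\}$, with $a\ge0$ and $\|a\|^p=2$. Define

$$\beta(a,b)=\lim_{n_1\to\mathcal U}\cdots\lim_{n_k\to\mathcal U}\Big\langle G\Big(\sum_ia_{I_i}e_{n_i}\Big),\sum_ib_{I_i}e_{n_i}\Big\rangle.$$

Only tuples $n_1<\dots<n_k$ affect this limit. Its value does not change if the finite set of intervals is enlarged, or if an order automorphism of $\mathcal I$ is applied to both vectors. It is linear in $b$, and

$$\begin{gathered}|\beta(a,b)|\le\|G\|_\infty\|b\|,\qquad|\beta(a,b)-\beta(a',b)|\le\omega_G(\|a-a'\|)\|b\|,\\ \min\{\beta(a,a'-a),\beta(a',a-a')\}\le0.\end{gathered} \tag{22}$$

**Step 2: invariance under changes of variable.** Let $\pi_1,\pi_2,\dots$ be the primes, and put

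$$\Lambda_k=\{\pi_1^{n_1}\cdots\pi_k^{n_k}:k\le n_i<2k\}.$$

For each positive rational $\lambda$, we have $|\Lambda_k\triangle\lambda\Lambda_k|/|\Lambda_k|\to0$. Also, any fixed positive integer divides every element of $\lambda\Lambda_k$ when $k$ is large.

For a right-continuous step function $x$ on $[0,2)$ with rational break points, define

$$E_kx=|\Lambda_k|^{-1/p}\sum_{N\in\Lambda_k}\sum_{i=0}^{2N-1}N^{-1/p}x(i/N)\,e_{[i/N,(i+1)/N)}.$$

The map $E_k$ is linear, and $\|E_kx\|=\|x\|_p$ for large $k$.

Let $\varphi$ be an increasing piecewise affine bijection of $[0,2]$ with rational break points and slopes. Put

$$V_\varphi x=(\varphi')^{1/p}\,x\circ\varphi,\qquad U_\varphi e_I=e_{\varphi(I)}.$$

Both maps are isometries, and $U_\varphi$ comes from an order automorphism of $\mathcal I$. We claim that

$$\|U_\varphi E_kV_\varphi x-E_kx\|\to0. \tag{23}$$

By linearity, it suffices to take $x=\mathbf 1_{\varphi(I)}$, where $\varphi$ has constant slope $\lambda$ on $I\in\mathcal I$. For large $k$ and $N\in\Lambda_k$, the map $\varphi$ sends the partition of $I$ with mesh $1/N$ to the partition of $\varphi(I)$ with mesh $\lambda/N$. So $U_\varphi E_kV_\varphi x$ is given by the formula for $E_kx$ with $\lambda^{-1}\Lambda_k$ in place of $\Lambda_k$. The $p$th power of the norm in (23) is then $|\varphi(I)|\,|\Lambda_k\triangle\lambda^{-1}\Lambda_k|/|\Lambda_k|$, which tends to zero.

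For step functions $x,y$ as above, with $x\ge0$ and $\|x\|_p^p=2$, set

$$\beta^*(x,y)=\lim_{k\to\mathcal U}\beta(E_kx,E_ky).$$

Then $\beta^*$ satisfies (22). By (22) and (23),

$$\beta^*(V_\varphi x,V_\varphi y)=\beta^*(x,y). \tag{24}$$

**Step 3: reduction to one variable.** There is $\rho\in L^q(0,2)$ with $\beta^*(\mathbf 1,y)=\int\rho y$. The vector $E_k\mathbf 1_{[0,1)}$ is an initial segment of $E_k\mathbf 1$ and has norm one. For large $k$,

$$\langle(E_k\mathbf 1_{[0,1)})^{p-1},E_ky\rangle=\int_0^1y.$$

Hence (21) gives $\|\rho-\mathbf 1_{(0,1)}\|_q\le\kappa$, and so $\|\rho-\mathbf 1_{(0,1)}\|_1\le\theta^2/2$.

Put $A(\varphi)=\int\rho\,((\varphi')^{1/p}-1)$. By (24),

$$\beta^*(\mathbf 1,V_\varphi\mathbf 1-\mathbf 1)=A(\varphi),\qquad\beta^*(V_\varphi\mathbf 1,\mathbf 1-V_\varphi\mathbf 1)=A(\varphi^{-1}).$$

Thus $\min\{A(\varphi),A(\varphi^{-1})\}\le0$. By uniform approximation of the derivative, this inequality extends to all smooth increasing diffeomorphisms of $[0,2]$.

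Let $\varphi_t$ be the flow of a vector field $\Psi\in C_c^\infty(0,2)$. Then $\varphi_t^{-1}=\varphi_{-t}$, and $\log\varphi_t'=t\Psi'+\frac{t^2}2\Psi\Psi''+O(|t|^3)$ uniformly. Therefore

$$A(\varphi_t)=\frac tpM(\Psi)+\frac{t^2}{2p^2}Q(\Psi)+O(|t|^3).$$

This proves (17). So $\rho$ has the jump described in Lemma 4.7.

**Step 4: the modulus.** By (24), $\beta^*(V_\varphi\mathbf 1,y)=\int(\varphi')^{1/q}(\rho\circ\varphi)\,y$. Hence (22) gives

$$\|(\varphi')^{1/q}\rho\circ\varphi-\rho\|_q\le\omega_G\big(\|(\varphi')^{1/p}-1\|_p\big).$$

For a small rational $t>0$, let $\varphi$ be translation by $t$ on $[1/2,3/2]$ and affine on each of the two remaining intervals. The right-hand side is at most $\omega_G(2t)$. Restricting the left-hand side to $(t_0-t,t_0)$ shows that it is at least $\theta t^{1/q}$. Since $\omega_G$ is nondecreasing, the lemma follows. $\square$

**Lemma 4.9.** *Let $X$ be reflexive, and let $S^*$ be a closed convex set containing $0$. Let $\mathcal N$ be a maximal chain, under inclusion, of closed convex sets $N$ with $0\in N\subset S^*$. If $\operatorname{dist}(x,S^*)\le r<\|x\|$, then $\operatorname{dist}(x,N)=r$ for some $N\in\mathcal N$.*

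**Proof.** Let $N_-$ be the closure of the union of the members at distance greater than $r$ from $x$. Let $N_+$ be the intersection of the other members. Then $N_-\subset N_+$ and $\operatorname{dist}(x,N_-)\ge r$. By weak compactness of $B(x,r)$, we also have $\operatorname{dist}(x,N_+)\le r$.

By maximality, every closed convex set between $N_-$ and $N_+$ belongs to $\mathcal N$, and so equals one of these two sets. If there were a point $z\in N_+\setminus N_-$, the set

$$\{y\in N_+:\operatorname{dist}(y,N_-)\le\tfrac12\operatorname{dist}(z,N_-)\}$$

would lie strictly between them. Hence $N_-=N_+\in\mathcal N$. $\square$

**Theorem 4.10.** *Let $X$ be infinite-dimensional and superreflexive, let $p=p(X)$, and let $C\subset X$ be a convex body. Let $\mathcal R$ be the set of quasimonotone operators $g:C\to X^*$ with*

$$\liminf_{t\to0}\frac{\omega_g(t)}{t^{1-1/p}}=0.$$

*Then the members of $\mathcal P^0(C)$ at positive distance from $\mathcal R$ form an open dense subset of $\mathcal P^0(C)$.*

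**Proof.** Openness is clear, so we prove density. By Lemma 2.4(i), we may assume (C1), and $1<p\le2$.

**Step 1: copies of $\ell_p^n$.** We construct closed subspaces $X=X_1\supset X_2\supset\cdots$ of finite codimension and linear maps $T_n:\ell_p^n\to X_n$ such that

$$\|T_n\|\le(1+\tfrac1n)^3,\qquad\|T_na+z\|\ge(1+\tfrac1n)\|a\|\quad\forall z\in X_{n+1}. \tag{25}$$

Suppose that $X_n$ is given. Since $p(X_n)=p$, Lemma 2.4(iii) provides $T_n$ with

$$(1+\tfrac1n)^2\|a\|\le\|T_na\|\le(1+\tfrac1n)^3\|a\|.$$

Choose finitely many unit functionals that norm the range of $T_n$ within the factor $1+1/n$. Let $X_{n+1}$ be the intersection of $X_n$ with their kernels. Then (25) holds.

The closed subspaces

$$L_{n,l}=\operatorname{span}\{T_ne_i:l<i\le n\}+X_{n+1},\qquad0\le l\le n,$$

form a chain, and

$$\operatorname{dist}(T_na,L_{n,l})\ge(1+\tfrac1n)\|P_la\|. \tag{26}$$

**Step 2: the perturbation.** Let $f\in\mathcal P^0(C)$. After a translation, $0\in\operatorname{int}C$ and $f(0)=0$. Apply Lemma 2.5(i) with $x_0=0$, then Construction 3.1, and then Lemma 2.5(i) again. After this arbitrarily small change of $f$, and after decreasing $R$, we may assume that (C2) holds and that $f=0$ on $B(0,R)\subset C$.

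Take $\varepsilon$, $\psi$, and $r=r_0$ as in Section 3. The set $S^*=VI(K,f)$ is closed and convex, and it contains $S$. Extend the family of sets $L_{n,l}\cap B(0,R)$ to a maximal chain $\mathcal N$ as in Lemma 4.9.

For $x\in C$ with $\|x\|>r$, define $y(x)$ as follows.

- If $\operatorname{dist}(x,S^*)>r$, let $y(x)=J_rx$.
- Otherwise, choose $N(x)\in\mathcal N$ at distance $r$ from $x$, and let $y(x)$ be a nearest point of $N(x)$.

Put $d(x)=j(x-y(x))$. We check (8). For two points of the first kind, it follows from the quasimonotonicity of $f$. For one point of each kind, it follows from Lemma 2.3. For two points of the second kind, it follows from (4), applied to the larger of the two sets.

Lemma 2.3 and (4) also give $\langle d(x),y(x)\rangle\ge0$. Hence $\langle d(x),x\rangle\ge r$, and (9) holds for $\|z\|\le r$. By Lemma 4.1, the operator

$$\tilde fx=\psi(x)\min\Big\{1,\frac{4(\|x\|-r)_+}r\Big\}\,d(x),$$

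extended by zero, belongs to $\mathcal P^0(C)$.

If $\operatorname{dist}(x,S^*)>r$, then $\|x\|>R$, and $\|\tilde fx-fx\|\le3\varepsilon$ by (7). Otherwise, a nearest point of $S^*$ is interior to $K$ and is therefore a zero of $f$. Then $\|fx\|\le\varepsilon$ and $\|\tilde fx\|\le2\varepsilon$. Thus $\|\tilde f-f\|_\infty\le3\varepsilon$.

**Step 3: distance from $\mathcal R$.** Suppose that $g\in\mathcal R$ and $\|g-\tilde f\|_\infty\le\kappa\varepsilon$. For $a\in\Sigma$, put $x_n=rT_na$. Since $\|x_n\|\to2^{1/p}r$, for large $n$ we have

$$5r/4\le\|x_n\|\le2r,\qquad\tilde fx_n=\varepsilon d(x_n).$$

Fix a free ultrafilter $\mathcal U$, and define the weak limit in $\ell_q$

$$Ga=\varepsilon^{-1}\lim_{n\to\mathcal U}T_n^*g(x_n).$$

Then $G$ is bounded and quasimonotone, and $\omega_G(t)\le\varepsilon^{-1}\omega_g(2rt)$.

Suppose that $\|P_la\|=1$. By (26), the set $L_{n,l}\cap B(0,R)$ is at distance greater than $r$ from $x_n$. It is therefore contained in $N(x_n)$. For large $n$ it contains the point $rT_n(a-P_la)$. Applying (4) at this point gives

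$$\langle T_n^*d(x_n),P_la\rangle\ge1.$$

So the weak limit of $T_n^*d(x_n)$ has norm at most one and takes a value at least one at $P_la$. By the equality case of Hölder's inequality, it equals $(P_la)^{p-1}$.

Hence $G$ satisfies (21), and Lemma 4.8 contradicts $g\in\mathcal R$. We conclude that $\operatorname{dist}(\tilde f,\mathcal R)\ge\kappa\varepsilon$. $\square$

**Corollary 4.11.** *Let $C$ be a convex body in an infinite-dimensional UMD space $X$, and let $p=p(X)$.*

(i) *The class $\mathcal P_\alpha(C)$ is dense in $\mathcal P(C)$ if $\alpha<1-1/p$, and it is not dense if $\alpha>1-1/p$. If $X$ has type $p$, it is also dense for $\alpha=1-1/p$.*

(ii) *If $X$ is a Hilbert space, the classes $\mathcal P_\alpha(C)$, $0<\alpha\le1$, have exactly two closures in $\mathcal P(C)$. The closure is $\mathcal P(C)$ for $\alpha\le1/2$. For every $\alpha>1/2$ it is the closure of the Lipschitz class, which meets $\mathcal P^0(C)$ in a nowhere dense subset of $\mathcal P^0(C)$.*

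**Proof.** Part (i) follows from Lemma 2.4(ii) and Theorems 4.2 and 4.10. For (ii), use Theorem 4.6 as well. $\square$

## 5 Examples

**Example 5.1.** Let $1<r<\infty$. Let $X$ be $\ell_r$, $L^r(\Omega)$, or $W^{k,r}(\Omega)$, where $\Omega\subset\mathbb R^n$ is nonempty and open. Each of these spaces is a closed subspace of an $L^r$ space, so it has a $\min\{r,2\}$-smooth norm. Each contains $\ell_r$, so $p(X)=\min\{r,2\}$. By Theorems 4.2 and 4.10,

$$\mathcal P_\alpha(C)\text{ is dense in }\mathcal P(C)\iff\alpha\le\min\{1/2,\,1-1/r\}.$$

**Example 5.2.** Let $2\le p<\infty$, $X=L^p(0,\infty)$, and $C=B(0,2)$. Write $\Pi_tx=x\mathbf 1_{(0,t)}$, and put

$$t(x)=\sup\{t:\|\Pi_tx\|\le1\}\in(0,\infty],\qquad\Phi x=\Pi_{t(x)}(|x|^{p-2}x).$$

We check that $\Phi\in\mathcal P_{1-1/p}(C)$. Let $t=t(x)\le t(y)$. If $t=\infty$, both points lie in the unit ball, where $\Phi$ is monotone and Lipschitz.

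If $t<\infty$, then $\|\Pi_ty\|\le1=\|\Pi_tx\|$. Hölder's inequality gives $\langle\Phi x,y-x\rangle\le0$. Equality forces $\Pi_ty=\Pi_tx$, and then $\Phi y=\Phi x$. So the pseudomonotonicity condition holds for this pair in both orders. Moreover,

$$\|(\Pi_{t(y)}-\Pi_t)y\|^p\le1-\|\Pi_ty\|^p\le p\|x-y\|.$$

Since $x\mapsto|x|^{p-2}x$ is $(p-1)$-Lipschitz on the unit ball,

$$\|\Phi x-\Phi y\|\le(p-1)\|x-y\|+(p\|x-y\|)^{1-1/p}.$$

Let $Ta=\sum_ia_i\mathbf 1_{(i-1,i)}$. Then $T^*\Phi(Ta)=(P_la)^{p-1}$ whenever $a\in\Sigma$ and $\|P_la\|=1$. Applying Lemma 4.8 to $T^*gT$ shows that

$$\|g-\Phi\|_\infty>\kappa$$

for every quasimonotone $g$ on $C$ that is Hölder with exponent greater than $1-1/p$.

For $p>2$ we have $\omega_\Phi(t)=o(\sqrt t)$. Thus Theorem 4.6 fails in $L^p$, although this space is $2$-smooth.

For $p=2$, the operator $\Phi$ is uniformly continuous and pseudomonotone on the whole space, and $\|\Phi x\|=\min\{1,\|x\|\}$ is weakly lower semicontinuous. It therefore satisfies all the assumptions placed on the cost operator in [7]. Nevertheless, it is not a uniform limit on $C$ of Lipschitz pseudomonotone operators.

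**Example 5.3.** Let $X$ be the $\ell_2$-sum of the spaces $\ell_{1+1/k}$, $k\ge1$, and let $C$ be its unit ball. Given $\alpha>0$, choose $k$ with $1/(k+1)<\alpha$, and let $P$ be the projection onto the $k$th summand. By Example 5.1, some uniformly continuous pseudomonotone $f$ on the unit ball of this summand is not a limit of $\alpha$-Hölder pseudomonotone operators. The same is true of $P^*fP$ on $C$, since approximants can be restricted to the summand. So no Hölder exponent gives density in this reflexive space.

## 6 Conclusion

In this article, we determined the critical Hölder exponent for the approximation of pseudomonotone operators on convex bodies in infinite-dimensional UMD spaces. It equals $1-1/p(X)$. Above it, approximation fails on an open dense set of the operators with an interior zero. In Hilbert spaces, every pseudomonotone operator with modulus $o(\sqrt t)$ can nevertheless be approximated by Lipschitz pseudomonotone operators. This gives a range in which the reduction suggested by (2) is valid, and Example 5.2 shows that $o$ cannot be replaced by $O$.

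Three limitations remain. In a superreflexive space whose smoothness and type indices differ, Theorems 4.2 and 4.10 leave a gap.  Our proofs require $C$ to have nonempty interior. Finally, we do not know whether, in $L^r$ with $r>2$, every Hölder exponent above $1-1/r$ suffices for Lipschitz approximation.
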